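# A Short Proof of Resilient Consensus on Robust Graphs Under Garay's Mobile Adversary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ishii, Bonnet, and Défago showed that their Protocol 2A attains resilient consensus in synchronous $(4f+1,2f+1)$-robust networks when the adversary is mobile, at most $f$ agents are malicious in each round, and agents know when the adversary has left them. We give a short, self-contained proof. It applies robustness to the regular agents that hold extreme values in either of two consecutive rounds, which reduces the convergence analysis to one counting inequality. For the same protocol and mobility model, the proof needs only $(4f+1,f+1)$-robustness, allows Byzantine and omissive behavior, and gives an explicit convergence rate.

## 1 Introduction

A single compromised agent can mislead a network that seeks agreement by local averaging. Mean subsequence reduced (MSR) algorithms defend against this by discarding the most extreme values before each update [2], [3]. When the compromised agents are fixed, the networks on which such algorithms succeed are characterized by graph robustness and related conditions [4]–[6]. A mobile adversary is harder to handle, since every agent it leaves must rebuild its state from those of its neighbors.

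Wang, Ishii, Bonnet, and Défago [1] studied this problem under the mobility models M1, M2, and M3, which originate in [7], [8], and [9], respectively. Their guarantees for Protocols 1–3 concern dense networks. Their principal convergence result, [1, Theorem 6.1], has a graph condition that depends only on the number $f$ of adversaries. It states that under M2, Protocol 2A tolerates $f$ mobile malicious agents on every $(4f+1,2f+1)$-robust graph.

We give a simpler proof of this theorem. The proof in [1] tracks regular and recovering agents separately, both inside and outside the sets of agents with high and low values. It has a counting phase, followed by a second phase for recovering agents that enter these sets at the last moment. We apply robustness to the *union of the high sets of two consecutive rounds* and to the corresponding union of low sets. Entering agents are then already accounted for, and one inequality replaces both phases. The proof never refers to the state of an adversarial agent. It therefore covers Byzantine adversaries under M2 as well, and it does so on $(4f+1,f+1)$-robust graphs.

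Two ingredients come from earlier work. Counting the agents beyond geometrically shrinking thresholds is the method of [4], [5] for static adversaries. Balancing the agents that leave the extreme sets against the at most $f$ recovering agents that enter them is an idea of [1]. The new step is the choice of the sets to which robustness is applied.

Among related studies, [10] treats mobile Byzantine faults on complete graphs. Later work considers epidemic adversaries [11], random networks [12], and continuous-time agents subject to delays and mobile Byzantine attacks [13]. We know of no proof of the theorem above other than that of its authors. All comparisons and theorem numbers refer to the arXiv version [1].

Section 2 fixes the setting. Section 3 contains the proof and two variants of the result. Section 4 gives a brief common proof of the sufficient conditions in [1] for the other three protocols, and Section 5 concludes.

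## 2 Problem Formulation

### 2.1 General Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed directed graph on $n$ nodes without self-loops. The neighbors of node $i$ are the nodes that can send to it, and they form the set $\mathcal N_i$. For $\mathcal S\subseteq\mathcal V$, write

$$\mathcal X^r_{\mathcal S}=\{i\in\mathcal S:\ |\mathcal N_i\setminus\mathcal S|\ge r\}.$$

Throughout, $f$ is a nonnegative integer.

**Definition 2.1 (Robust graphs [4]).** Let $r,s\in\{0,\dots,n-1\}$. The graph is *$(r,s)$-robust* if every pair of disjoint nonempty sets $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$ satisfies at least one of

$$\text{1) }\mathcal X^r_{\mathcal V_1}=\mathcal V_1,\qquad \text{2) }\mathcal X^r_{\mathcal V_2}=\mathcal V_2,\qquad \text{3) }|\mathcal X^r_{\mathcal V_1}|+|\mathcal X^r_{\mathcal V_2}|\ge s.$$

The following case of a degree bound from [4] serves only to show that the protocol is well defined.

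**Lemma 2.1.** *If $\mathcal G$ is $(r,s)$-robust with $r\ge f+2$ and $s\ge f+1$, then every node has at least $r+f$ neighbors.*

*Proof.* Let $\mathcal S$ consist of a node $i$ and $\min\{f,|\mathcal N_i|\}$ of its neighbors. Since $|\mathcal S|<r<n$, the complement of $\mathcal S$ is nonempty and $\mathcal X^r_{\mathcal V\setminus\mathcal S}=\emptyset$. Since $|\mathcal S|\le s$, robustness then forces $\mathcal X^r_{\mathcal S}=\mathcal S$. Thus $i$ has at least $r>f$ neighbors outside $\mathcal S$, and hence also $f$ neighbors inside it. $\square$

### 2.2 Mobile Adversaries and Resilient Consensus

The agents operate in synchronous rounds $k=0,1,\dots$, and agent $i$ has a real state $x_i(k)$. In round $k$, the adversary controls a set $\mathcal A(k)$ with $|\mathcal A(k)|\le f$. This is the *$f$-total* model. We put $\mathcal A(k)=\emptyset$ for $k<0$.

An adversarial agent may alter its state at will. It is *malicious* if it sends one common value to all recipients, *Byzantine* if it may send them different values, and *omissive* if it withholds messages. Unless stated otherwise, we allow any combination of these behaviors.

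In Garay's model M2, an agent learns of its infection in the round after the adversary leaves. The non-adversarial agents are divided into the *cured* and the *regular* ones:

$$\mathcal C(k)=\mathcal A(k-1)\setminus\mathcal A(k),\qquad \mathcal R(k)=\mathcal V\setminus\bigl(\mathcal A(k)\cup\mathcal A(k-1)\bigr).$$

This is the partition used in [1, Section 6.1]. It satisfies

$$|\mathcal C(k)|\le f,\qquad \mathcal R(k+1)\subseteq\mathcal R(k)\cup\mathcal C(k).\tag{1}$$

The adversary may move during a round, in which case the agent it leaves counts as adversarial for that whole round. We use the update of round $k$ only for agents in $\mathcal R(k+1)$. It thus makes no difference if an agent of $\mathcal A(k+1)$ is seized before it completes that update.

Let $\underline x(k)$ and $\overline x(k)$ be the smallest and largest states in $\mathcal R(k)$, and put

$$I(k)=[\underline x(k),\overline x(k)],\qquad V(k)=\overline x(k)-\underline x(k).$$

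**Definition 2.2 (Resilient consensus [1]).** A protocol attains *resilient consensus* if the following hold for all initial states and all admissible actions of the adversary:

1. Safety: $I(k)\subseteq I(0)$ for all $k$.
2. Consensus: $V(k)\to0$ as $k\to\infty$.

## 3 Protocol 2A for the M2 Model

### 3.1 The Protocol

In Protocol 2A, an agent stays silent for two rounds after an infection. The cured flag of [1] equals 1 on $\mathcal C(k)$ and 2 on $\mathcal R(k)\cap\mathcal A(k-2)$, so the protocol can be written as follows.

**Protocol 2A [1].** In round $k$, every agent $i\notin\mathcal A(k)$ performs three steps.

1. *(Send)* It broadcasts $x_i(k)$, unless $i\in\mathcal A(k-1)\cup\mathcal A(k-2)$.
2. *(Collect)* It gathers the values sent by its neighbors.
3. *(Update)* It selects the values to retain and averages them.
   - A regular agent deletes the $f$ largest received values above $x_i(k)$, or all values above $x_i(k)$ if there are fewer than $f$. It does the same with the smallest values below $x_i(k)$. It retains the rest together with $x_i(k)$.
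   - A cured agent deletes the $f$ largest and the $f$ smallest received values. It retains the rest and ignores its own state.

   The new state $x_i(k+1)$ is a convex combination of the retained values in which every weight is at least $\gamma$.

Here $\gamma\in(0,1/2)$ is fixed. Subject to this bound, the weights may vary arbitrarily with the agent and the round.

### 3.2 Resilient Consensus Result

Taking $s=2f+1$ and malicious adversaries in the next theorem gives [1, Theorem 6.1].

**Theorem 3.1.** *Let $\mathcal G$ be $(4f+1,s)$-robust with $s\ge f+1$. Under the $f$-total M2 model, Protocol 2A attains resilient consensus, even against Byzantine and omissive adversaries. Moreover, with $T=\lceil n/(s-f)\rceil$,*

$$V(k+T)\le\Bigl(1-\frac{\gamma^T}{2}\Bigr)V(k)\qquad\text{for all }k\ge0.\tag{2}$$

We first record what the deletion rule guarantees in a single round.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, let $i\notin\mathcal A(k)$.*

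*(a) Agent $i$ retains at least one value in round $k$, and all its retained values lie in $I(k)$.*

*(b) Suppose that all these values exceed $c$, and let $\mathcal H=\{j\in\mathcal R(k):x_j(k)>c\}$. Then $i\in\mathcal H\cup\mathcal C(k)$ and $|\mathcal N_i\setminus\mathcal H|\le4f$. The symmetric statement holds for values below $c$.*

*Proof.* The set $\mathcal F=\mathcal A(k)\cup\mathcal A(k-1)\cup\mathcal A(k-2)$ has at most $3f$ elements. Every agent outside it is regular and broadcasts its state.

(a) A regular agent retains its own state. If $i$ is cured, then $f\ge1$, and Lemma 2.1 gives it at least $5f+1$ neighbors. It therefore receives at least $2f+1$ values and retains at least one.

Received values above $\overline x(k)$ come from $\mathcal A(k)$, so there are at most $f$ of them. They are the largest values received, and they exceed $x_i(k)$ if $i$ is regular. Hence they are deleted. The same applies to values below $\underline x(k)$.

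(b) If $i$ is regular, it retains $x_i(k)$, so $i\in\mathcal H$. A neighbor outside $\mathcal H\cup\mathcal F$ has sent a value at most $c$. That value lies below every retained value, so it is one of the at most $f$ values deleted from the lower end. Thus $|\mathcal N_i\setminus\mathcal H|\le3f+f$. $\square$

*Proof of Theorem 3.1.* Lemma 3.1(a) and (1) give $I(k+1)\subseteq I(k)$. This proves safety and shows that $V$ is nonincreasing. It remains to prove (2).

Fix $k$. We may assume $V(k)>0$ and choose coordinates so that $I(k)=[-1,1]$. For $t\ge0$, define the disjoint sets of high and low regular agents

$$\begin{aligned}\mathcal H_t&=\{i\in\mathcal R(k+t):\ x_i(k+t)>1-\gamma^t\},\\ \mathcal L_t&=\{i\in\mathcal R(k+t):\ x_i(k+t)<-1+\gamma^t\},\end{aligned}$$

and let $e_t=|\mathcal H_t|+|\mathcal L_t|$.

All values retained in round $k+t$ are at most $1$. An agent that retains a value at most $1-\gamma^t$ therefore moves to a state at most $1-\gamma^{t+1}$. So the agents of $\mathcal H_{t+1}$ retained only values above $1-\gamma^t$, and Lemma 3.1(b) gives

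$$\mathcal H_{t+1}\subseteq\mathcal H_t\cup\mathcal C(k+t),\tag{3}$$

$$|\mathcal N_i\setminus\mathcal H_t|\le4f\quad\text{for all }i\in\mathcal H_{t+1}.\tag{4}$$

By symmetry, (3) and (4) also hold for the low sets.

Suppose that $\mathcal H_{t+1}$ and $\mathcal L_{t+1}$ are both nonempty, and take

$$\mathcal V_1=\mathcal H_t\cup\mathcal H_{t+1},\qquad \mathcal V_2=\mathcal L_t\cup\mathcal L_{t+1}.$$

These sets are disjoint, since (3) gives $\mathcal H_{t+1}\cap\mathcal L_t=\mathcal L_{t+1}\cap\mathcal H_t=\emptyset$. By (4),

$$\mathcal X^{4f+1}_{\mathcal V_1}\subseteq\mathcal V_1\setminus\mathcal H_{t+1},\qquad \mathcal X^{4f+1}_{\mathcal V_2}\subseteq\mathcal V_2\setminus\mathcal L_{t+1}.$$

Conditions 1) and 2) of Definition 2.1 therefore fail, and condition 3) holds. Since $\mathcal V_1\cup\mathcal V_2\subseteq\mathcal H_t\cup\mathcal L_t\cup\mathcal C(k+t)$ by (3), we obtain

$$e_{t+1}+s\ \le\ |\mathcal V_1|+|\mathcal V_2|\ \le\ e_t+f.\tag{5}$$

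If $\mathcal H_t$ and $\mathcal L_t$ were both nonempty for all $t=1,\dots,T$, then (5) would give $2\le e_T\le n-T(s-f)\le0$. Hence one of them is empty for some $t\le T$. For this $t$,

$$V(k+T)\le V(k+t)\le2-\gamma^t\le2-\gamma^T.$$

As $V(k)=2$, this is (2). $\square$

### 3.3 Discussion

In [1], robustness is applied to the extreme sets of a single round. Conditions 1) and 2) then say that the current non-adversarial members of one set leave it. A cured agent may enter that set at the same time, so two more rounds must be analyzed, using the second round of silence. In the proof above, such an agent already belongs to $\mathcal V_1$ or $\mathcal V_2$. Conditions 1) and 2) are thus ruled out until the required contraction has occurred.

In particular, the second round of silence is not needed. The next proposition records this, together with a variant for malicious adversaries.

**Proposition 3.1.** *Under the $f$-total M2 model, run Protocol 2A with $p\in\{1,2\}$ silent rounds after each infection, so that $p=2$ is the original protocol. Resilient consensus is attained in each of the following cases:*

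*(i) $\mathcal G$ is $((p+2)f+1,\,f+1)$-robust.*

*(ii) $\mathcal G$ is $((p+1)f+1,\,2f+1)$-robust, and in every round each adversarial agent broadcasts one common value.*

*Proof.* Let $r$ be the first robustness parameter. At most $(p+1)f$ neighbors of an agent fail to transmit in case (i), and at most $pf$ in case (ii). By Lemma 2.1, a cured agent still receives at least $2f+1$ values. Hence Lemma 3.1(a) and (3) remain valid.

In case (i), the bound in (4) becomes $(p+1)f+f=r-1$, and the rest of the proof is unchanged.

In case (ii), add each agent of $\mathcal A(k+t)$ to $\mathcal V_1$ if it broadcasts a positive value, and to $\mathcal V_2$ otherwise. The sets stay disjoint, because these agents lie in neither $\mathcal R(k+t)$ nor $\mathcal R(k+t+1)$. Every agent outside $\mathcal V_1$ is now silent or sends a value at most $1-\gamma^t$. Each agent of $\mathcal H_{t+1}$ therefore has at most $pf+f=r-1$ neighbors outside $\mathcal V_1$, and likewise for $\mathcal L_{t+1}$ and $\mathcal V_2$. We added at most $f$ agents, so (5) becomes $e_{t+1}+2f+1\le e_t+2f$. The proof ends as before, with $T=n$. $\square$

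## 4 Protocols 1–3 for the M1–M3 Models

The other convergence results of [1] need only the first round of the argument. Robustness is replaced by the overlap reasoning familiar from approximate agreement [2], [3]. In this section the adversaries are malicious and broadcast in every round.

Put $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. In Protocols 1–3, agent $i$ sorts the values broadcast by $\mathcal N_i^+$ and deletes the $b$ largest and the $b$ smallest. It then averages the rest with weights at least $\gamma$. In each round, at most $b$ broadcast values are corrupted and at most $q$ agents are silent, with the parameters below.

| Protocol and model | Recovery | $b$ | $q$ |
|---|---|---|---|
| Protocol 1, M1 | The adversary leaves at the send step | $f$ | $0$ |
| Protocol 2, M2 | A cured agent is silent for one round | $f$ | $f$ |
| Protocol 3, M3 | A cured agent unknowingly sends its corrupted state | $2f$ | $0$ |

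Here $\mathcal R(k)$ denotes the agents whose state is uncorrupted, meaning that it is an unaltered initial value or the unaltered result of the previous update. As in [1], agreement is not required of a recovering agent before it updates.

**Proposition 4.1.** *In each of these three settings, suppose that $|\mathcal N_i^+\cap\mathcal N_j^+|\ge2b+q+1$ for all $i,j\in\mathcal V$. Then resilient consensus is attained, and $V(k+1)\le(1-\gamma/2)V(k)$.*

*Proof.* Every updating agent sorts at least $2b+1$ values, of which at most $b$ lie outside $I(k)$. It thus retains at least one value, and only values in $I(k)$. This gives safety.

If $V(k)>0$, normalize $I(k)=[-1,1]$ and define $\mathcal H_1,\mathcal L_1$ as before. Suppose that $i\in\mathcal H_1$ and $j\in\mathcal L_1$. Then $i$ retained only positive values and $j$ only negative ones. At least $2b+1$ values were broadcast by $\mathcal N_i^+\cap\mathcal N_j^+$. At most $b$ of them are nonpositive, since $i$ deleted those from its lower end, and at most $b$ are nonnegative, since $j$ deleted those from its upper end. This is impossible, so $\mathcal H_1$ or $\mathcal L_1$ is empty, and $V(k+1)\le2-\gamma$. $\square$

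The hypothesis holds whenever $|\mathcal N_i|\ge2b+q+1+n/2$ for all $i$, because $|\mathcal N_i\cap\mathcal N_j|\ge|\mathcal N_i|+|\mathcal N_j|-n$. This proves [1, Theorems 3.1, 4.1, and 5.1]. On complete graphs, the hypothesis reads $n\ge2f+1$, $n\ge3f+1$, and $n\ge4f+1$, respectively, which are the bounds given in [1].

## 5 Conclusion

Applying robustness to the extreme agents of two consecutive rounds reduces the convergence of Protocol 2A to the single inequality (5). This proves the theorem of Wang, Ishii, Bonnet, and Défago in full. Within the $f$-total M2 model, it also extends the theorem to Byzantine and omissive adversaries on $(4f+1,f+1)$-robust graphs. The graph conditions obtained here are sufficient, and we have not addressed whether they are necessary.
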